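# Quantization is Optimal for Approximating Optimal Transport Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When samples are cheap, optimal transport (OT) can be approximated by summarizing each measure and comparing the summaries. We determine the best accuracy of any such procedure. For every $d\ge3$ and $p\ge1$, two parties who each know one measure on the unit ball of $\mathbb R^d$ need
$$\epsilon^{-d/\min(p,2)+o(1)}$$
bits of communication to estimate $W_p^p$ within $\epsilon$. Deterministic quantization attains this bound. The lower bound is unconditional and allows randomization and any number of rounds. For $d\ge5$ the exponent equals that of the plug-in estimator, so unlimited samples and preprocessing cannot improve its worst-case rate. For the distance $W_2$ itself, we place the exponent between $d-2$ and $d$.

---

The curse of dimensionality in OT is usually described as a statistical problem: $k$ samples represent a measure poorly. Beugnot et al. [2021] observed that samples are often plentiful, and that the real limit is the size of the problem passed to the solver. They draw many samples, quantize them to $k$ weighted points, and solve the smaller problem. For well-clustered measures, at moderate $k$, this doubles the exponent of the convergence rate.

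This raises the question of how much can be gained once sampling is free. Known obstructions do not answer it:

- *Sample complexity* bounds say nothing about an algorithm with unlimited samples.
- *Quantization* bounds show that $k$ points cannot approximate a measure well. But we only want one number, and a summary could be a random sketch, or a hierarchy refined adaptively during the solve.

The distinction matters. Total variation between histograms has sample complexity growing with the number of bins, yet it can be estimated from $\ell_1$ sketches of size roughly $\epsilon^{-2}$. We show that OT admits no such shortcut, and we find its exact exponent.

**Related work.** For $d\ge5$, the plug-in estimator of $W_p^p$ has error $O(k^{-\min(p,2)/d})$, which is minimax up to logarithms [Chizat et al., 2020; Manole and Niles-Weed, 2024]. Jacobs and Phillips [2026] give fast algorithms that sample, round to a grid, and solve. Multiscale solvers refine summaries adaptively [Gerber and Maggioni, 2017].

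The published communication lower bounds that we know are far below these rates. Andoni et al. [2008] prove an $\Omega(d)$ bound on the Hamming cube. Andoni et al. [2015] rule out sketches of constant size and distortion in the plane. Mai et al. [2026] obtain $\Omega(\epsilon^{-2d/(d+4)})$ from Gap-Hamming for tasks that certify a transport cost, an exponent below 2 in every dimension.

Our proof borrows several ideas. Hiding important edges behind noise, and amplifying the effect recursively, comes from query lower bounds for matching [Behnezhad et al., 2023, 2024]. We implement it with homology covers, which Arzhantseva et al. [2012] used in metric geometry. Lemma 5 is a form of a coupling due to Maurer et al. [2007]. Wires made of mass appear in Andoni et al. [2018]. The H-tree layout and the complete Delaunay graph between two skew lines are classical.

**Contributions.**

- **Transport costs:** we determine the communication exponent of $W_p^p$ for all $p\ge1$ and $d\ge3$, and show that quantization attains it.
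- **Transport distances:** we determine the exponent of $W_p$ within an additive $p$.
- **Regularized transport:** we obtain the sharp exponent for entropic OT at accuracy equal to the regularization.

**Notation.** Measures live on the unit ball $\mathbb B\subset\mathbb R^d$. We write $\mathrm{OT}_G$ for the transport cost with ground cost $G$, so $W_p^p=\mathrm{OT}_{|x-y|^p}$. Throughout,
$$q=\min(p,2).$$
The complement of a bit string $x$ is $\bar x$, and $t_+=\max(t,0)$. Constants $c,C>0$ may change between lines. They never depend on $\epsilon$, $k$, or the number $T$ of generations introduced below.

## 1 Overview of Results

Alice knows $\mu$ and Bob knows $\nu$. They share random bits, have unlimited computing power, and may exchange any number of messages. Let $\mathsf{CC}(F,\epsilon)$ be the least worst-case number of bits with which they can estimate $F(\mu,\nu)$ within $\epsilon$, with probability at least $2/3$ for every pair. Taking medians reduces the failure probability to any constant at constant-factor cost.

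**Theorem 1 (Transport costs).** *Fix $d\ge3$ and $p\ge1$. As $\epsilon\to0$,*
$$\mathsf{CC}(W_p^p,\epsilon)=\epsilon^{-d/q+o(1)}.$$
*The upper bound is attained by sending $O(\epsilon^{-d/q})$ weighted points, chosen deterministically from $\mu$ alone.*

**Theorem 2 (Transport distances).** *Fix $d\ge3$ and $1\le p<d$. Then*
$$\epsilon^{-\max(d-p,\;d/q)+o(1)}\le \mathsf{CC}(W_p,\epsilon)\le O\big(\epsilon^{-d}\log(1/\epsilon)\big).$$

These statements have three direct consequences.

- *Summaries.* A summary by $k$ weighted points can be rounded to $O(k\log k)$ bits. The best worst-case error for $W_p^p$ is therefore $k^{-q/d+o(1)}$. For $d\ge5$, oversampling cannot improve the plug-in exponent.
- *Doubling the exponent.* For $W_2$, no summary of this size has worst-case error below $k^{-1/(d-2)-o(1)}$. The doubling observed by Beugnot et al. cannot extend to all measures when $d\ge5$.
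- *Running time.* Preprocess the two measures separately into arbitrary data structures, with words and addresses of $\epsilon^{-o(1)}$ bits. Estimating $W_p^p$ still takes $\epsilon^{-d/q+o(1)}$ memory accesses, since Alice and Bob can simulate each access.

The main obstacle to a sharp lower bound is that Euclidean space has small separators, so an arbitrary hard graph cannot be packed into it efficiently. We instead build one *constant-size* gate that is both nearly impossible to shortcut and nearly lossless as a flow network (§2.2–2.4). We compose this gate along a tree. Only boundedly many wires then run along each branch, and the tree can almost fill space (§2.5). With $N$ leaves, communication is about $N$, the smallest length is about $N^{-1/d}$, and the hidden bit changes the cost by about $N^{-q/d}$.

## 2 Theoretical analysis

### 2.1 Bounding the quantization error

The upper bound combines standard tools. Let $\mathcal F$ be the absolutely convex hull of the constant $1$ and of all functions $f-f(0)$ with $f(x)=\inf_{y\in\mathbb B}(|x-y|^p-\psi(y))$. Put $\|\mu-\mu'\|_{\mathcal F}=\sup_{f\in\mathcal F}|\int f\,d(\mu-\mu')|$. Kantorovich duality gives
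$$|W_p^p(\mu,\nu)-W_p^p(\mu',\nu)|\le\|\mu-\mu'\|_{\mathcal F}.$$

The bounded, 1-Lipschitz convex functions on a cube have sup-norm metric entropy $O(\tau^{-d/2})$ at scale $\tau$ [Bronshtein, 1976]. If $p\ge2$, then $C|x|^2-f$ is convex and Lipschitz. If $p<2$, replacing $|z|^p$ by $(|z|^2+\tau^{2/p})^{p/2}$ moves $f$ by at most $\tau$ and makes $C\tau^{1-2/p}|x|^2-f$ convex. These properties survive convex combinations. Hence, as in Hundrieser et al. [2024], $\mathcal F$ has entropy $O(\tau^{-d/q})$.

**Proposition 3.** *For every $\mu$ and $k$, some probability measure $\mu_k$ with at most $k$ atoms satisfies $\|\mu-\mu_k\|_{\mathcal F}\le Ck^{-q/d}$.*

*Proof.* We use Beck's partial coloring method. We may assume that $k$ is large and, after rounding to a fine grid, that $\mu$ has $n>k$ atoms. The $n'=\lceil n/2\rceil$ lightest atoms $x_i$ have weights $w_i\le2/n$. The set $K=\{(w_if(x_i))_i:f\in\mathcal F\}\subset\mathbb R^{n'}$ is covered by $\exp(C\tau^{-d/q})$ Euclidean balls of radius $2\tau/\sqrt n$.

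Artstein et al. [2004] prove that $\log N(B_2,CK^\circ)\le C\log N(K,B_2)$ for every symmetric convex body $K$, where $N$ is the covering number, $B_2$ is the Euclidean unit ball, and $C$ is universal. Apply this after rescaling and slightly thickening $K$. It follows that $\{\pm1\}^{n'}$ is covered by $\exp(C\tau^{-d/q})$ translates of $C\tau K^\circ$.

For $\tau=C'n^{-q/d}$ with $C'$ large, one translate contains at least $2^{0.9n'}$ sign vectors. Two of them differ in more than $n'/4$ coordinates. Their half-difference $\chi$ lies in $C\tau K^\circ$ and, after a possible change of sign, has at least $n/16$ entries equal to $-1$.

Replace $w_i$ by $w_i(1+\chi_i)$ and renormalize. This removes at least $n/16$ atoms and has error $O(n^{-q/d})$. Repeat until at most $k$ atoms remain. The errors form a geometric series. ∎

Rounding positions and weights to polynomial precision proves the upper bound in Theorem 1. Sending a histogram of mesh $c\epsilon$ proves the upper bound in Theorem 2.

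### 2.2 Hiding a block of bits

Our circuits are monotone and layered. Each gate is an AND or an OR of a nonempty set of gates in the preceding layer. An OR with value 1, or an AND with value 0, is *triggered*. A *witness* for a triggered gate is one of its inputs with the same value.

**Definition (Light circuit).** A circuit is *light* on an input if its triggered gates can be assigned witnesses so that no gate is used more than twice. It *decodes $x$ to $z$* if it is light on $(x,\bar x)$ and outputs $(z,\bar z)$.

Circuits of fan-out two are always light. Call a map *local* if each output depends on boundedly many inputs and each input affects boundedly many outputs. A local map can thus be decoded in bounded depth.

For a random encoding, $P_z(h)$ denotes the probability that the codeword of $z$ agrees with a partial assignment $h$.

**Lemma 4 (Block encoding).** *There is an absolute constant $D_0$ with the following property. For all $K$ and $\xi>0$, there are an integer $m$ and a random encoding of $z\in\{0,1\}^m$ by $28m$ bits such that:*

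1. *one circuit of depth $D_0$ decodes every codeword to its message;*
2. *any three bits of the codeword are independent and uniform;*
3. *$|P_z(h)-P_{z'}(h)|\le\xi$ for all $z,z'$ and all assignments $h$ to at most $K$ positions.*

*Proof.* Take a connected $D$-regular bipartite graph with sides $A,B$ and girth at least $2g$. Such graphs exist for all $D,g\ge2$ [Erdős and Sachs, 1963]. Split its edges into perfect matchings $M_1,\dots,M_D$, and fix a vertex $u_0$.

Consider the edge sets $\chi$ whose set of odd-degree vertices is $\{u_0\}\triangle\{u\}$ for some vertex $u=u(\chi)$. Divide them into $\tilde A$ and $\tilde B$ according to the side of $u(\chi)$. Let $\pi_i\chi$ be obtained by toggling the edge of $M_i$ at $u(\chi)$. The maps $\pi_i:\tilde A\to\tilde B$ are bijections, and the points $\pi_1\chi,\dots,\pi_D\chi$ are distinct. Put $m=|\tilde A|$ and index the message by $\tilde A$.

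*Encoding.* Choose a uniform $j\in\{1,\dots,D\}$ and independent uniform bits $\theta_a$ for $a\in A$. For $c\in\{0,1\}$, form an edge set $N^c$ by including, independently with probability $1/2$, each edge at a vertex $a$ with $\theta_a\ne c$. Record the following $7m$ bits:

- $\theta(v)=\theta_{u(v)}$ for $v\in\tilde A$;
- $\varphi^c(\chi)=|\chi\cap(N^c\triangle M_j)|\bmod2$ for both $c$ and all $\chi\in\tilde A\cup\tilde B$;
- independent uniform bits $r(w)$ for $w\in\tilde B$;
- $r'(v)=z_v\oplus r(\pi_jv)$ for $v\in\tilde A$.

Finally, replace each bit by four random bits with that parity. This gives property 2.

*Decoding.* First undo the last step, which is a local map. If $\theta(v)=c$, then $\pi_jv$ is the only one of the points $\pi_iv$ whose label $\varphi^c$ differs from that of $v$. For $c,\beta\in\{0,1\}$, compute locally
$$X_w^{c,\beta}=\big[\varphi^c(w)\ne\beta\text{ and }r(w)=1\big],\qquad Y_v^{c,\beta}=\big[(\theta(v),\varphi^c(v))\ne(c,\beta)\big].$$
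In one further layer, compute
$$O_v^{c,\beta}=Y_v^{c,\beta}\vee\bigvee_{i=1}^DX_{\pi_iv}^{c,\beta},$$
and compute its complement by the dual AND gate.

For each $v$, exactly one pair $(c,\beta)$ has $Y_v^{c,\beta}=0$, and for that pair $O_v^{c,\beta}=r(\pi_jv)$. Thus $z_v=r'(v)\oplus\bigwedge_{c,\beta}O_v^{c,\beta}$, which is local.

A triggered OR takes $Y_v^{c,\beta}$ as its witness if that bit is 1, and $X_{\pi_jv}^{c,\beta}$ otherwise. These witnesses are distinct, and the same choice works for the dual gates. This proves property 1.

*Privacy.* The probability of an assignment is an average of signed biases $\mathbb E(-1)^X$ of parities $X$ of its positions. A parity that splits a group of four is unbiased. It therefore suffices to treat a parity of at most $K$ of the $7m$ original bits. Such a parity has the form
$$(\text{bits of }\theta)+|\chi^0\cap N^0|+|\chi^1\cap N^1|+|(\chi^0\triangle\chi^1)\cap M_j|+(\text{bits of }r,r'),$$
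where each edge set $\chi^c$ has at most $2K$ vertices of odd degree. Compare it with a reference parity in which the $M_j$ term is deleted and $r,r'$ are independent and uniform. The reference does not depend on $z$.

Suppose some $\chi^c$ touches at least $g$ vertices of $A$. Except with probability $2^{-g}$, one of them has $\theta_a\ne c$, which makes the parity uniform. Both biases then have magnitude at most $2^{-g}$.

Otherwise, each $\chi^c$ is a forest, by the girth condition. It splits into at most $K$ paths of fewer than $2g$ edges. So the $M_j$ term vanishes for all but $4Kg$ values of $j$. For all but $K^2$ values of $j$, no tested $r'(v)$ has $r(\pi_jv)$ tested as well. Outside these exceptional values, the parity has its reference distribution.

The two biases therefore differ by at most $2^{1-g}+2(K^2+4Kg)/D$. Choosing $g$ and then $D$ large proves property 3. ∎

The expansion and the depth in Lemma 4 do not depend on $K$. This is what makes the final exponent sharp.

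### 2.3 Amplifying the query cost

For any random encoding, put $\underline P(h)=\min_zP_z(h)$.

**Lemma 5 (Lazy simulation).** *There is a simulator that answers adaptive queries exactly as a random codeword of $z$ would. It does not read $z$ until a random moment, when it* opens *the message. Against a decision tree, it reaches a leaf $h$ without opening with probability $\underline P(h)$.*

*Proof.* Let $h0,h1$ be the two extensions of the current history by a new query. Then $\underline P(h0)+\underline P(h1)\le\underline P(h)$.

While closed, the simulator answers $\beta$ and stays closed with probability $\underline P(h\beta)/\underline P(h)$. With the remaining probability it opens. Once open, it answers $\beta$ with probability proportional to $P_z(h\beta)-\underline P(h\beta)$.

By induction, history $h$ occurs in the closed state with probability $\underline P(h)$, and in the open state with probability $P_z(h)-\underline P(h)$. ∎

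**Proposition 6 (Hard gate).** *For every $\delta>0$, there are arbitrarily large $n$ and random encodings of one bit $\sigma$ by $M$ bits, with $n\le M\le n^{1+\delta}$, such that:*

1. *one circuit, with $\Lambda:=4^{\mathrm{depth}}\le n^\delta$, decodes every codeword to $n$ copies of $\sigma$;*
2. *for either $\sigma$ and any randomized query strategy, the simulator of Lemma 5 opens with probability at most $n^{\delta-1}$ times the expected number of queries.*

*Proof.* Take a large $K\ge10$, and apply Lemma 4 with $\xi=2^{-K}/K$. Let $n$ be a large multiple of $m$, and put $H=1+\lceil\log n/\log(K/5)\rceil$.

Let $Z_0$ consist of $n$ copies of $\sigma$. For $i<H$, partition the positions of $Z_i$ into *level-$i$ blocks* of size $m$. Encode these independently to form $Z_{i+1}$. The codeword is $Z_H$. Then $M=28^Hn$ and $\Lambda=4^{D_0H}$, which satisfy the stated bounds when $K$ and then $n$ are large.

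*Choosing the partitions.* For $1\le i<H$, form a bipartite multigraph with one edge for each position of $Z_i$. The edge joins the level-$(i-1)$ block that produces this position to the level-$i$ block that contains it. We claim that the partitions can be fixed so that, for some $c=c(m)>0$,
$$\text{every set of }u\le cn\text{ vertices spans at most }2u\text{ edges.}\tag{1}$$
Indeed, let $n_i\ge n$ be the length of $Z_i$ and choose its partition uniformly. The probability that some set of size $u$ violates (1) is at most
$$\binom{2n_i}{u}\binom{28mu}{2u}\Big(\frac{mu}{n_i}\Big)^{2u}\le\Big(\frac{C(m)\,u}{n_i}\Big)^u.$$
For small $c$, these bounds sum to less than one.

*Simulation.* Fix $\sigma$ and a deterministic strategy that makes $Q$ queries in expectation. Run Lemma 5 for every block. Opening a level-$i$ block issues $m$ queries to the simulators at level $i-1$. By induction on the level, this simulation is exact.

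Let $Q_i$ count the opened level-$i$ blocks, and put $\bar Q=cn/(m+1)$. Halt as soon as an opening makes $Q_0=1$ or some $Q_i>\bar Q$, before that block is read.

Let $S$ be the set of level-$i$ blocks that have issued queries. Let $U$ be the set of level-$(i-1)$ blocks that have received at least four. Since $|S|+|U|\le(m+1)\bar Q$, property (1) gives
$$4|U|\le e(S,U)\le2|S|+2|U|.$$
Hence $|U|\le Q_i$, and the blocks in $U$ receive at most $4Q_i$ queries. In particular, at most $4Q_i/K$ of them receive more than $K$ queries.

By property 2 of Lemma 4, a block never opens during its first three queries. Condition on the run up to its fourth query, and fix all other randomness. Until the block opens, its further queries form a decision tree. This tree has at most $2^{K-3}$ leaves when cut off at the $K$-th query. By Lemma 5 and property 3 of Lemma 4, the block opens by then with conditional probability at most $8\cdot2^{K-3}\xi=1/K$. Altogether,
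$$\mathbb EQ_{i-1}\le\frac5K\,\mathbb EQ_i,\qquad \mathbb EQ_{H-1}\le Q.$$
By Markov's inequality, the run halts with probability at most
$$\big((5/K)^{H-1}+2/\bar Q\big)Q\le CQ/n.$$

The run does not involve $\sigma$ before it halts. So $CQ/n$ bounds the total variation distance between the transcript distributions for $\sigma=0$ and $\sigma=1$. By Lemma 5, that distance equals the opening probability of the simulator for the whole encoding. Averaging over strategies and taking $n$ large finishes the proof. ∎

Now fix integers $R,T\ge1$. Starting from a single bit $\sigma$, repeat the following for $T$ *generations*: encode each current bit $R$ times independently using Proposition 6, and write down each codeword together with its complement. The result has $N=(2MR)^T$ bits and determines $\sigma$.

**Corollary 7.** *Suppose Alice and Bob hold $N$ pairs of strings of length $\beta$, whose inner products modulo 2 form a possible result of this process. For $\beta\ge C\log N$ and large $T$, finding $\sigma$ requires $\Omega(n^{(1-\delta)T})$ bits of communication.*

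*Proof.* First consider an algorithm that queries the $N$ bits. Run Lemma 5 for every codeword, so that each opening makes one query to the preceding generation. By exactness, when examining one generation we may regard the earlier ones as sampled in advance. Each simulator then faces a randomized strategy. Proposition 6 shows that each generation divides the expected number of queries by at least $n^{1-\delta}$.

An algorithm with $Q$ queries therefore reads $\sigma$ with probability at most $Qn^{-(1-\delta)T}$. To have error at most $2/5$, it needs $Q\ge n^{(1-\delta)T}/5$.

We now apply Theorem 1.2 of Chattopadhyay et al. [2021]. For any partial function on $N$ bits and $\beta\ge C\log N$, it shows that composition with the $\beta$-bit inner product has randomized communication complexity $\Omega(\beta(Q^*-O(1)))$ at error $1/3$. Here $Q^*$ is the randomized query complexity at error $1/3+2^{-\beta/16}$. ∎

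### 2.4 Decoding with potentials

A *network* is a directed multigraph with public capacities $\kappa_e>0$ and offsets $\omega_e\ge0$. It also has supply vectors $a$ and $b$, known to Alice and Bob respectively, each summing to zero. Public supplies are assigned to Alice. The *energy* of a real potential $f$ is
$$E(f)=\sum_{e=(u,v)}\kappa_e(f_u-f_v-\omega_e)_+-\sum_v(a_v+b_v)f_v.$$
It is unchanged by adding a constant to $f$.

**Definition (Holding a bit).** A network with terminals $\bot,\top$ *holds* $\sigma$ with *swing* $\gamma$ and *strength* $w$ if there is a potential $f^*$ with values in $[0,\gamma]$, with $f^*_\bot=0$ and $f^*_\top=\gamma\sigma$, such that
$$E(f)\ge E(f^*)+w\,|f_\top-f_\bot-\gamma\sigma|\qquad\text{for all }f.\tag{2}$$

**Lemma 8 (Composition rules).** *Write $(\gamma,w)$ for swing and strength.*

1. *A bit known to one player can be held by a two-node network with any $(\gamma,w)$.*
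2. *Suppose a circuit of depth $j$ is light on $x$, and $n$ designated outputs equal $\sigma$. Networks holding the bits of $x$ with $(\gamma,w)$ combine into one holding $\sigma$ with $(\gamma,4^{-j}nw)$.*
3. *$R$ networks holding $\sigma$ with $(\gamma,w)$ combine into one holding $\sigma$ with $(R\gamma,w)$.*
4. *The parameters are preserved by subdividing an arc, or by extending a terminal along a path of two-way arcs with capacity $w$ and offset zero.*

*The added structure does not depend on the values of the bits, except for the supplies in rule 1.*

*Proof.* For rule 1, put $t=f_\top-f_\bot$ and use the energy
$$2w(t-\gamma)_++2w(-t)_+-w(2\sigma-1)t.$$

For rule 2, identify all the terminals $\bot$, and normalize to $f_\bot=0$ and $\gamma=1$. The terminals $\top$ form layer 0. Add a node $v$ for every gate, and let $f_v^*$ be its Boolean value. For an OR gate, define
$$\Phi_v(f)=f_v+2(-f_v)_++2\sum_{u\text{ input of }v}(f_u-f_v)_+.$$
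For an AND gate, use the same expression with $1-f$ in place of $f$. Up to constants, these terms are network energies with offsets $0$ or $\gamma$.

An untriggered OR has $\Phi_v(f^*)=0$ and $\Phi_v(f)\ge|f_v|$. A triggered OR with witness $u$ has $\Phi_v(f^*)=1$ and
$$\Phi_v(f)-1\ge f_v-1+2(1-f_v)_+-2|f_u-1|=|f_v-1|-2|f_u-1|.$$
AND gates are symmetric.

Give the terms in layer $i$ weight $4^{-i}w$. Let $e_i$ be the sum of $|f_v-f_v^*|$ over that layer. Since each witness is used at most twice,
$$E(f)-E(f^*)\ge we_0+\sum_{i=1}^j4^{-i}w(e_i-4e_{i-1})=4^{-j}we_j.$$
Identify the $n$ designated outputs to form the new terminal $\top$.

For rule 3, identify the $\top$ of each network with the $\bot$ of the next, shift the potentials accordingly, and use the triangle inequality.

For rule 4, a subdivided arc keeps its capacity on both halves and its offset on the first half. The new node gets the potential of the head. Nodes on an extension get the potential of the terminal. The triangle inequality again gives (2). ∎

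### 2.5 Embedding networks in transport problems

Fix $\rho\in[1/2,2^{-1/d})$ and index the coordinate vectors $e_i$ modulo $d$. The *H-tree* of depth $h$ has vertices
$$z_u=\sum_{i<|u|}u_i\rho^ie_i,\qquad u\in\{\pm1\}^j,\quad 0\le j\le h.$$
For $|u|=i$, the segments from $z_u$ to its children $z_{u\pm}$ have *level* $i$. Put $\Delta=1-\sum_{l\ge1}\rho^{ld}>0$. The subtree rooted at $z_{u\pm}$ lies in the half-space
$$\pm\langle x-z_u,e_i\rangle\ge\Delta\rho^i.\tag{3}$$

It follows that two segments with no common endpoint, and with smaller level $i$, are at distance at least $\Delta\rho^{i+1}$. If one descends from the other, apply (3) at the lower endpoint of the higher segment, which is perpendicular to $e_{i+1}$. Otherwise, apply (3) where they branch.

Choose an odd integer $P\ge1/(\Delta\rho)$. Cut each level-$i$ segment into $P$ pieces of length $\ell_i=\rho^i/P$, and call their endpoints *stations*. A station has the level of the piece above it, and the root has level 0.

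Give the stations along a level-$i$ segment the *axes* $e_{i+1},e_{i+2},e_{i+1},\dots$, starting from the top. This is consistent at the vertices because $P$ is odd. Since $d\ge3$, the direction of a piece and the axes of its two endpoints are mutually orthogonal.

Finally, fix an integer $J$. A station $s$ with level $i$ and axis $e$ has $J$ *sites*,
$$s+10^{-3}\ell_i\,(l/J)\,e,\qquad l=1,\dots,J.$$
Everything below takes place in the ball $\Omega$ of radius $2+1/(1-\rho)$ about the origin.

**Lemma 9.** *There are $c,\vartheta>0$, independent of $h$, such that:*

1. *two distinct sites whose stations have their lowest common ancestor at level $j$ are at distance at least $c\rho^j$;*
2. *any two sites $x,x'$ of adjacent stations lie on a sphere of radius $r\le|x-x'|$, and all other sites are at distance at least $(1+\vartheta)r$ from its center.*

*Proof.* For part 1, sites of one station are at least $10^{-3}\ell_j/J$ apart. Distinct stations are at least $\ell_{j+1}\ge\ell_j/2$ apart, by the separation of segments if one is an ancestor of the other, and by (3) otherwise. Their sites are displaced by at most $10^{-3}\ell_j$.

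For part 2, write $x=s+\tau e$ and $x'=s'+\tau'e'$, where $s'=s+\ell e''$ and $e,e',e''$ are orthonormal. Here $\tau,\tau'\le2\cdot10^{-3}\ell$. Take the center
$$y_0=\frac{s+s'}2+\tau e+\tau'e'+\frac{\tau^2-\tau'^2}{2\ell}\,e''.$$
Direct expansion gives $|x-y_0|=|x'-y_0|=r\in[0.49\ell,0.51\ell]$. Any other site $s+\tilde\tau e$ has squared distance
$$r^2+(\tilde\tau-\tau)^2\ge r^2+(10^{-3}\ell/J)^2$$
from $y_0$. The same holds at $s'$.

Consider any other station, of level $j$, and its distance to $(s+s')/2$. If it lies on the same segment or on one sharing an endpoint, the distance is at least $\ell/\sqrt2$, and $\ell_j\le4\ell$. This uses that such segments are collinear or perpendicular, and that $\rho\ge1/2$. Otherwise the distance is at least $\max(\ell,\ell_j)$. In both cases its sites are at distance at least $0.69\ell$ from $y_0$. ∎

**Lemma 10 (Exact embedding).** *Fix $\alpha\ge1$. There are $\eta,c_0>0$, independent of $h$, with the following property. Let $G$ be continuous, with*
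$$\big|G(x,y)-|x-y|^\alpha\big|\le\eta|x-y|^\alpha\quad\text{on }\Omega\times\Omega.$$
*Consider a network whose nodes occupy distinct sites $x_v$ and whose arcs join adjacent stations. Suppose that $E$ has a minimizer $f^*$, and that*
$$\omega_{(u,v)}\le c_0|x_u-x_v|^\alpha\ \text{ for all arcs},\qquad |f^*_u-f^*_v|\le c_0|x_u-x_v|^\alpha\ \text{ for all nodes}.\tag{4}$$
*Let $A_v$ be public bounds on $|a_v|$ and $|b_v|$, and put $Z=\sum_vA_v+\sum_e\kappa_e$. There are probability measures $\mu$, depending affinely on $a$, and $\nu$, depending affinely on $b$, such that*
$$Z\cdot\mathrm{OT}_G(\mu,\nu)=\Psi-\min E\le C\sum_{e=(u,v)}\kappa_e|x_u-x_v|^\alpha,$$
*where $\Psi$ does not depend on $a$ or $b$.*

*Proof.* We may assume $\vartheta\le1$. For an arc $e=(u,v)$, take the center $y_0$ and radius $r$ from Lemma 9. Move a point $y$ from $y_0$, parallel to $x_v-x_u$, by a signed distance $\tau$ with $|\tau|\le\vartheta r/4$. Then
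$$|x_u-y|^2-|x_v-y|^2=2\tau|x_u-x_v|.$$
For small $\eta$, the difference $G(x_u,y)-G(x_v,y)$ therefore passes from below $-cr^\alpha$ to above $cr^\alpha$. For small $c_0$, we can choose a point $y_e$ where it equals $\omega_e$.

Every other site $x$ satisfies $|x-y_e|\ge(1+3\vartheta/4)r$, whereas $|x_v-y_e|\le(1+\vartheta/4)r$. Decreasing $\eta$ and $c_0$ if needed, we obtain
$$G(x,y_e)-G(x_v,y_e)\ge c|x-y_e|^\alpha\ge c_0|x-x_v|^\alpha.\tag{5}$$
Also $G(x,x_v)\ge c_0|x-x_v|^\alpha$ and $G(x_v,x_v)=0$.

Define
$$Z\mu=\sum_v\Big(A_v+a_v+\sum_{e\text{ into }v}\kappa_e\Big)\delta_{x_v},\qquad Z\nu=\sum_v(A_v-b_v)\delta_{x_v}+\sum_e\kappa_e\delta_{y_e}.$$
Linear programming duality gives
$$\mathrm{OT}_G(\mu,\nu)=\max_f\Big\{\sum_v\mu(x_v)f_v+\int\min_{v'}\big(G(x_{v'},y)-f_{v'}\big)\,d\nu(y)\Big\}.$$

Restrict the inner minimum to $v'=v$ for the atom at $x_v$, and to the two endpoints of $e$ for the atom at $y_e$. This can only increase the objective. For $e=(u,v)$, the restricted minimum is
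$$G(x_v,y_e)-f_v-(f_u-f_v-\omega_e)_+.$$
The restricted objective is thus $(\Psi-E(f))/Z$, with $\Psi=\sum_e\kappa_eG(x_v,y_e)$. By (4) and (5), the restriction changes nothing at $f^*$. This proves the equality.

For the inequality, let $E'$ be the energy with all offsets set to zero. It is positively homogeneous and at least $E$, so it is bounded below and hence nonnegative. Therefore $\min E\ge-\sum_e\kappa_e\omega_e$, and $\Psi-\min E\le\sum_e\kappa_eG(x_u,y_e)$. ∎

### 2.6 Proving the lower bounds

Fix a small $\delta>0$, put $\rho=2^{-(1+\delta)/d}$, and take the gate of Proposition 6 with $n$ large. Fix an exponent $\alpha\ge1$ and integers $R,B\ge1$ satisfying
$$2MR\le2^B,\qquad R\le\rho^{-\alpha B}.\tag{6}$$
All these parameters stay constant as $T\to\infty$. The constants hidden in $O(\delta)$ depend only on $d$ and $p$.

**Building the network.** Take an input of Corollary 7, with $\beta=O(T)$ a power of two. Each inner product is computed by a complete binary monotone formula of depth $h_0=O(\log T)$, whose leaves are literals known to one player.

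Hold these literals with swing $\gamma_0$ and strength $4^{h_0}$. Applying rule 2 of Lemma 8 at each formula gate gives $N$ networks of strength 1. Then undo the $T$ generations. For each bit, apply rule 2 to each of its $R$ codewords, and join the results by rule 3.

Call the part added for one literal, one formula gate, or one such bit a *stage*. Stages have bounded size. A stage $i$ generations above the inner products has swing $\gamma_0R^i$ and strength $(n/\Lambda)^i$.

**Laying it out.** Use an H-tree of depth $h=BT+h_0$, with the top stage at the root. Place the children of a stage at distinct descendants $B$ levels lower, or one level lower within a formula.

The nodes of a stage occupy sites of its station. Subdivide each of its arcs through a private site of an adjacent station. Extend the two terminals of each child up the tree to the parent's station, again through private sites. Rule 4 preserves all parameters, and a number $J$ of sites per station independent of $T$ suffices.

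Set $\gamma_0=c_1\rho^{\alpha h}$. By (6), a stage at depth $j$ has swing at most $c_1\rho^{\alpha j}$. This also bounds its offsets.

Two nodes whose stations have their lowest common ancestor at level $j$ belong to the network built by a stage at depth greater than $j-B$. Their potentials therefore differ by at most $c_1\rho^{\alpha(j-B)}$. By Lemma 9, condition (4) holds for a small constant $c_1$.

**Reading the bit.** Let $(\gamma,w)$ be the parameters of the top stage. Consider the two energies $E$ and $E+w(f_\top-f_\bot)$, which differ by a public change of Alice's supplies. By (2), the same $f^*$ minimizes both, and their minima differ by $w\gamma\sigma$. Lemma 10, with common bounds $A_v$, gives
$$\mathrm{OT}_G(\mu^0,\nu)-\mathrm{OT}_G(\mu^1,\nu)=\frac{w\gamma}{Z}\,\sigma.\tag{7}$$
Alice knows $\mu^0$ and $\mu^1$, Bob knows $\nu$, and $\mu^0-\mu^1$ is public.

There are $(2MR)^{T-i}$ stages at height $i$. Each, with its wires, has boundedly many arcs and nodes. Its capacities and supplies are $O((n/\Lambda)^i)$, and its arcs have length $O(\rho^{B(T-i)})$. Each formula has total capacity and supply $T^{O(1)}$. Summing over $i$, and using $n\le M$ and (6), gives
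$$w\gamma\ge T^{-C}\Big(\frac n\Lambda R\rho^{\alpha B}\Big)^T,\qquad Z\le T^C(2MR)^T,\qquad Z\cdot\mathrm{OT}_G(\mu^i,\nu)\le T^C(2M)^T\quad(i=0,1).\tag{8}$$

*Proof of Theorem 1.* Take $\alpha=q$, $R=1$ and $B=\lceil\log_2(2M)\rceil$. Then $\rho^{B}=n^{-1/d+O(\delta)}$. By (8), for large $T$,
$$w\gamma/Z\ge n^{-T(q/d+O(\delta))}.$$

If $p\le2$, use $G=|x-y|^p$ and rescale $\Omega$ into $\mathbb B$.

If $p>2$, fix $v$ with $|v|=1/2$. Put $g(z)=|z-v|^p$ and $L=(\nabla^2g(0)/2)^{-1/2}$. For a small constant $s>0$, Taylor's theorem shows that
$$G(x,y)=s^{-2}\Big[g\big(sL(x-y)\big)-g(0)-\big\langle\nabla g(0),sL(x-y)\big\rangle\Big]$$
satisfies the hypothesis of Lemma 10 with $\alpha=2$. Push Alice's measures forward by $x\mapsto sLx$, and Bob's by $y\mapsto sLy+v$. The images lie in $\mathbb B$. Their cost $W_p^p$ equals $s^2\mathrm{OT}_G$ plus an affine function of the two means. The contribution of that function to the difference in (7) is public.

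In either case, two estimates of $W_p^p$ with error $cw\gamma/Z$ determine $\sigma$. By Corollary 7, this takes $\Omega(n^{(1-\delta)T})$ bits. Given $\epsilon$, choose the largest $T$ for which the lower bound on $cw\gamma/Z$ is at least $\epsilon$. We obtain
$$\mathsf{CC}(W_p^p,\epsilon)\ge\epsilon^{-d/q+O(\delta)}$$
for all small $\epsilon$. Since $\delta$ is arbitrary, the theorem follows. ∎

*Proof of Theorem 2.* The exponent $d/q$ follows from Theorem 1, because $t\mapsto t^p$ is Lipschitz on $[0,2]$.

For the exponent $d-p$, we connect gates in series so that long wires carry little mass. Take $\alpha=p$ and $G=|x-y|^p$. Let $B$ be the least integer with $2^{B(1-p/d)}\ge2M$, and put $R=\lfloor2^{Bp/d}\rfloor$. Then (6) holds, and
$$R=n^{p/(d-p)+O(\delta)},\qquad R\rho^{pB}\ge n^{-O(\delta)}.$$

If $\sigma=0$, the two distances in (7) are equal. If $\sigma=1$, the mean value theorem and (8) show that they differ by at least
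$$\frac{w\gamma}{p\,Z^{1/p}\,\big(T^C(2M)^T\big)^{1-1/p}}\ \ge\ R^{-T/p}\,n^{-O(\delta)T}\ \ge\ n^{-T(1/(d-p)+O(\delta))}.$$
Rescale into $\mathbb B$, apply Corollary 7, and let $\delta\to0$ as before. ∎

## 3 Regularized Transport

Entropic regularization improves the dependence on sample size, but introduces constants that grow as the regularization vanishes. This growth also persists when samples are free. Define
$$S_\lambda(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int|x-y|^2\,d\pi+\lambda\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu),$$
where $\Pi(\mu,\nu)$ is the set of couplings.

**Corollary 11.** *For $d\ge3$, $\mathsf{CC}(S_\lambda,\lambda)=\lambda^{-d/2+o(1)}$ as $\lambda\to0$.*

*Proof.* Mutual information is at most entropy, so
$$0\le S_\lambda-W_2^2\le\lambda\log|\mathrm{supp}\,\mu|.$$
The hard instances for accuracy $\epsilon$ have $\epsilon^{-O(1)}$ atoms. Taking $\epsilon=\lambda\log^2(1/\lambda)$ in Theorem 1 gives the lower bound.

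For the upper bound, duality gives $S_\lambda(\mu,\nu)=\sup_\psi\int\psi\,d\nu+\int f_\psi\,d\mu$, where
$$f_\psi(x)=-\lambda\log\int e^{(\psi(y)-|x-y|^2)/\lambda}\,d\nu(y).$$
The function $|x|^2-f_\psi$ is convex and 2-Lipschitz. Hence $f_\psi-f_\psi(0)$ belongs to the class $\mathcal F$ for $p=2$, and Proposition 3 applies. ∎

## 4 Conclusion

In dimension at least three, weighted point sets are optimal summaries for transport costs, up to a subpolynomial factor. Randomized sketches and adaptive refinement cannot improve their worst-case exponent. Gains such as those of Beugnot et al. must, in high dimension, come from structure in the data.

The results are asymptotic, and the hard measures are atomic and highly structured. The upper bound concerns the size of the summary: we do not claim that the quantizer of Proposition 3 is efficient. The planar case remains open, as does the exact exponent for the distance $W_p$ when $p>1$.
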